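# Finitary codes, effective symbolic models and the complexity of being Bernoulli

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of recognizing the stationary processes which can be recoded as independent ones by finitary (almost everywhere continuous) maps. We use sparse parity checks to associate processes to trees, and prove: (i) that for every finite alphabet $A$ and every finite-valued Bernoulli scheme $B$ with $0<h(B)<\log|A|$, the processes on $A$ which are finitarily isomorphic to $B$, and those which factor finitarily onto $B$, form complete analytic sets, which answers two questions of Austin; (ii) that on an alphabet of at least 16 letters, the finitary factors of i.i.d. processes also form a complete analytic set; (iii) that there is a computable process which is finitarily isomorphic to a Bernoulli scheme, although no such finitary isomorphism is hyperarithmetic.

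**Contents.** 1. Introduction. 2. Preliminaries. 3. Processes defined by parity checks. 4. Finitary factors of independent processes. 5. Finitary isomorphism. 6. Effective symbolic models and random points.

## 1. Introduction

A chaotic system is often said to be as random as coin tossing. Ornstein's theory gives this phrase a meaning and a test: a process is isomorphic to a Bernoulli scheme exactly when it is very weak Bernoulli and has the same entropy [Orn74, OW74]. The test is a countable combination of conditions on the probabilities of words. In particular, the processes isomorphic to a given scheme form a Borel set.

The isomorphisms of this theory are only measurable. Galatolo, Hoyrup and Rojas [GHR10] work with maps which an algorithm can evaluate at almost every point. They code a computable system by partitions into r.e. open sets, and obtain *effective symbolic models* in which Martin-Löf random points become random sequences. They deduce that the symbolic orbit complexity of each random point of an ergodic system is the entropy. The best model one can hope for is an independent one carrying all this entropy, and we ask when it exists.

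If an arbitrary oracle is allowed, their morphisms become the *finitary* maps of ergodic theory. Keane and Smorodinsky proved that entropy classifies Bernoulli schemes and mixing finite Markov chains up to finitary isomorphism [KS79a, KS79b]. This was extended to countable Markov chains with exponential return times [Rud82, Spi25] and to finitely dependent processes [Smo92]. Rudolph gave an intricate necessary and sufficient condition for being finitarily isomorphic to a Bernoulli scheme [Rud81]. He asked, and Smorodinsky conjectured, that it should be enough to be a finitary factor of one. This is false:

**Theorem** (Gabor [Gab19]). *Some finitary factor of an i.i.d. process is not finitarily isomorphic to any i.i.d. process.*

One may still hope for a finitary counterpart of Ornstein's test. Two questions of Austin, recorded at the end of [Gab19], make this precise. Given an alphabet $A$ and an i.i.d. process $B$, is the set of processes on $A$ finitarily isomorphic to $B$ a Borel set? Is the set of those which factor finitarily onto $B$ a Borel set? We answer both in the negative.

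**Theorem** (5.4.1). *Let $A$ be a finite alphabet and $B$ a finite-valued Bernoulli scheme with $0<h(B)<\log|A|$. Both sets are complete analytic, hence not Borel. The same holds for their intersections with the set of finitary factors of i.i.d. processes.*

So the conjecture of Rudolph and Smorodinsky cannot be repaired by adding a Borel hypothesis. We then show that its original hypothesis is just as hard to recognize.

**Theorem** (4.2.1, 4.2.2). *On a finite alphabet of at least 16 letters, the finitary factors of i.i.d. processes form a complete analytic set. Every Borel set which contains all the processes finitarily isomorphic to the uniform scheme on 8 letters also contains a process which is measurably isomorphic to that scheme and is not a finitary factor of any i.i.d. process.*

Thus neither the blowing-up property of Marton and Shields [MS94], nor any countable list of Borel mixing or concentration properties, characterizes these factors.

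The constructions are effective, which gives the following in the setting of [GHR10].

**Theorem** (6.1.2, 6.2.1). *There is a computable process which is finitarily isomorphic to the uniform scheme on 8 letters, but for which no partition computable from a hyperarithmetic oracle has this scheme as its symbolic model. Its random points are nevertheless in layerwise computable, shift-commuting bijection with the random sequences of the scheme.*

The idea is the following. A finitary code has a speed: for each level $j$ of accuracy, some window size achieves it. We plant in a random sequence rare parity checks, each involving one position of each level $1,\dots,k$. Such a check defeats the codes which are fast at *all* these levels, while a code which is slow at *one* of them can absorb it. Given a tree, we select the checks so that the possible speeds correspond to the functions which dominate a path of the tree.

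Reductions from trees were used by Foreman, Rudolph and Weiss [FRW11] to prove that measurable isomorphism of ergodic transformations is not a Borel relation. There each single isomorphism class is Borel. Here the class of a Bernoulli scheme is not, and the construction is different. We borrow three ideas. The bracket matching of Section 3.2 is Meshalkin's [Mes59]. Testing a finitary code on periodic words whose probability is too large (Section 5.3), and producing such words from long intervals of small exponential cost (Section 5.2), both come from [Gab19].

## 2. Preliminaries

### 2.1. Processes and finitary maps

Logarithms are in base 2. A *process* on a finite alphabet $A$ is a shift-invariant probability measure on $A^{\mathbb Z}$. Processes form a compact metrizable space $\mathcal M(A)$ in the weak topology. A *Bernoulli scheme* is a finite-valued i.i.d. process, and $B_8$ is the uniform scheme on $\{0,1\}^3$. A general i.i.d. process may take values in any standard Borel space.

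**Definition 2.1.1.** A factor map $\Phi$ from a process $W$ to a countably-valued process is *finitary* if for each $r$ there are an event $D_r$ and a function, both depending only on $W_{[-r,r]}$, such that the function equals $\Phi(W)_0$ almost surely on $D_r$, and $\mathbb P(D_r)\to1$. On $D_r$ we say that $W_{[-r,r]}$ *determines* $\Phi(W)_0$. A *finitary isomorphism* is an isomorphism which is finitary in both directions.

We study three subsets of $\mathcal M(A)$:

- $\mathrm{Iso}(A,B)$, the processes finitarily isomorphic to $B$;
- $\mathrm{Onto}(A,B)$, the processes which factor finitarily onto $B$;
- $\mathrm{FF}(A)$, the finitary factors of i.i.d. processes.

The following known results will be used.

**Theorem 2.1.2.**

1. *Mixing finite-state Markov chains of equal entropy are finitarily isomorphic* [KS79a, KS79b]. *A Bernoulli scheme factors finitarily onto every scheme of smaller entropy* [KS77].
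2. *A finitely dependent finite-valued process is finitarily isomorphic to a Bernoulli scheme* [Smo92].
3. *A stationary mixing countable-state Markov chain in which the return time to some state has an exponential tail is a finitary factor of an i.i.d. process* [Rud82, AS21, Spi25].
4. *A finite-valued finitary factor of an i.i.d. process is a finitary factor of a Bernoulli scheme* [MS24].

### 2.2. Computable probability spaces

We need the notions of [GHR10] only for sequence spaces. A process is *computable* if the probabilities of words are uniformly computable reals. A *morphism* of computable probability spaces is a measure-preserving map which is computable on a constructive $G_\delta$ set of full measure. Concretely, an algorithm reading the input sequence almost surely produces each output letter.

A *computable partition* is a finite family of disjoint r.e. open sets whose union has full measure. Its *symbolic model* is the process which records the atoms visited by an orbit. All these notions relativize to an oracle.

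### 2.3. Trees and analytic sets

A *tree* is a nonempty set of finite sequences of natural numbers which is closed under prefixes. Sequences are indexed from 1. Trees form a compact metrizable space, in which those having an infinite path form a complete analytic set [Kec95, 27.1]. An analytic set to which this one reduces continuously is also complete analytic, and is not Borel.

**Definition 2.3.1.** A tuple $(n_1,\dots,n_k)$ is *blocked* for $T$ if $T$ has no node $\tau$ of length $k$ with $\tau_j\le n_j$ for all $j$. A function $g$ is a *majorant* for $T$ if $T$ has a path $x$ with $x_j\le g(j)$ for all $j$.

Whether a tuple is blocked depends on finitely many nodes.

**Lemma 2.3.2.** *If $(f(1),\dots,f(k))$ is unblocked for all large $k$, then $f$ is a majorant. If $g$ is a majorant and $(n_1,\dots,n_k)$ is blocked, then $n_j<g(j)$ for some $j\le k$.*

*Proof.* The first statement is König's lemma for the nodes lying below $f$. For the second, let $x\le g$ be a path. Its prefix of length $k$ does not lie below the tuple, so $n_j<x_j\le g(j)$ for some $j$. ∎

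**Proposition 2.3.3.** *The sets $\mathrm{Iso}(A,B)$, $\mathrm{Onto}(A,B)$ and $\mathrm{FF}(A)$ are analytic.*

*Proof.* A finitary map between finite alphabets is given by a table which assigns to each centered word an output letter or the symbol "?", an output letter being inherited by all centered extensions. Tables form a compact metrizable space.

The condition that the probability of "?" tends to 0 with the radius is Borel in the measure and the table. The probabilities of output words are then limits of continuous functions of the measure and the table. Likewise, it is a Borel condition that two tables define mutually inverse maps. Each of the three sets is therefore a projection of a Borel set. For $\mathrm{FF}(A)$ we use Theorem 2.1.2(4) and also quantify over the source. ∎

## 3. Processes defined by parity checks

In this section we describe a general way to turn trees into processes, and show that a path always yields a finitary isomorphism. Two converse statements are obtained in Sections 4 and 5, for two different systems of checks.

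### 3.1. Check systems

Let $\Sigma=\{0,1\}^4$. A point of $\Sigma^{\mathbb Z}$ consists of four binary sequences $(s,\sigma,b,e)$. We call $(s,\sigma)$ the *skeleton*, $b$ the *data* and $e$ the *spare bits*. The skeleton will always consist of independent fair bits.

A position $i$ has *type* $j\ge0$ if $s_{[i,i+j]}=0^j1$. A position has at most one type, and has type $j$ with probability $2^{-j-1}$.

Fix a computable enumeration, with indices $a=1,2,\dots$, of all tuples of natural numbers of length at least 2. The tuple of index $a$ is written $(n_{a,1},\dots,n_{a,k_a})$.

**Definition 3.1.1.** A *check system* associates to each skeleton and each index $a$, equivariantly under the shift, a set of *$a$-checks* $(i_1,\dots,i_{k_a};\beta)$, with $i_j\in\mathbb Z$ and $\beta\in\{0,1\}$, so that the following hold.

- **(C1)** The $a$-checks containing a position $i$ lie within a distance of $i$ computable from $a$. They can be computed from $a$ and the skeleton within that distance.
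- **(C2)** The position $i_j$ has type $j$. No position belongs to two checks, whatever their indices.
- **(C3)** The probability $\theta_a$ that $0$ is the first position of an $a$-check satisfies $k_a\theta_a\le2^{-a}$.
- **(C4)** There are subshifts $K_{j,n}\subset\{0,1\}^{\mathbb Z}$, null for the fair measure and with uniformly decidable languages, such that for every $a$-check and every $j\le k_a$ the word $s_{[i_j-a,\,i_j+a]}$ is in the language of $K_{j,n_{a,j}}$.

By stationarity, the $j$-th positions of the $a$-checks have density $\theta_a$ for every $j\le k_a$.

Let $T$ be a tree. An index, and each of its checks, is *active* if its tuple is blocked for $T$. Put
$$\theta=\sum_{a\text{ active}}\theta_a\le\tfrac12 .$$
A position $i$ is a *slot* if the binary number $0.\sigma_i\sigma_{i+1}\dots$ is less than $\theta$. Slots have density $\theta$.

**Definition 3.1.2.** The *process associated to $T$* has a fair skeleton. Given the skeleton:

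- the data are fair bits conditioned, independently for each active check, on $b_{i_1}+\dots+b_{i_k}=\beta \pmod 2$;
- the spare bits are independent of the data, are fair and independent on the slots, and vanish elsewhere.

**Proposition 3.1.3.** *The associated process depends continuously on $T$. It is computable if $T$ is computable.*

*Proof.* Perform the construction with only the active indices $a\le m$, also in the definition of $\theta$. The resulting process depends on finitely many nodes of $T$ and is computable from them, by (C1).

Couple it with the full process, using the same skeleton. On an interval of length $n$ the two can be made to agree, unless the interval meets a check of index greater than $m$ or contains a position which is a slot for only one of them. By (C3) this has probability at most $2n2^{-m}$. ∎

### 3.2. From paths to isomorphisms

Choose a level $j(a)\le k_a$ for each active index $a$, and call the $j(a)$-th position of each active $a$-check its *pivot*. Pivots have density $\theta$, like slots.

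At each position write an opening bracket if it is a pivot, followed by a closing bracket if it is a slot. Match the brackets in the usual way. Whether two brackets are matched depends only on the brackets between them.

**Lemma 3.2.1.** *Almost surely every bracket is matched.*

*Proof.* By stationarity, matched opening and matched closing brackets have the same density. Hence so do the unmatched ones. If this last density were positive, ergodicity would give an unmatched opening bracket to the left of an unmatched closing bracket, which is impossible. ∎

**Lemma 3.2.2.** *For every tree $T$, each choice of pivots gives a measurable isomorphism from $B_8$ to the associated process. In particular this process has entropy 3.*

*Proof.* Let $(s,\sigma,y)$ have law $B_8$. Put $b_i=y_i$ if $i$ is not a pivot. At a pivot $i$, give $b_i$ the value which satisfies its check, and write $y_i$ as the spare bit of the slot matched with $i$. Put $e=0$ off the slots.

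By (C2), each active check contains exactly one pivot, so the data have the required conditional law. They do not depend on the values of $y$ at the pivots, and by Lemma 3.2.1 these values fill all the slots. So the image is the associated process. The inverse map reads $y_i$ from $b_i$ if $i$ is not a pivot, and from the matched slot otherwise. ∎

The process does not depend on the choice of pivots, but the isomorphism does. A path tells us how to choose well.

**Proposition 3.2.3.** *If $g$ is a majorant for $T$, the associated process is finitarily isomorphic to $B_8$. The isomorphism and its inverse are morphisms computable from $g$ and $T$.*

*Proof.* For an active index $a$, let $j(a)$ be the least $j$ with $n_{a,j}<g(j)$, which exists by Lemma 2.3.2.

To decide whether $i$ is a pivot, first read its type $j$. If $j=0$ it is not a pivot. Otherwise search for $\rho$ such that $s_{[i-\rho,i+\rho]}$ is in the language of none of the finitely many subshifts $K_{j,n}$ with $n<g(j)$. These are closed null sets, so the search halts almost surely.

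If $i$ is the pivot of an $a$-check, then $j(a)=j$, hence $n_{a,j}<g(j)$, and (C4) forces $a<\rho$. By (C1) we can inspect these finitely many indices and find the check, if there is one.

Being a slot is also almost surely decided by finitely many bits, as $\theta$ is computable from $T$. The partner of a bracket is then found after inspecting finitely many positions. Hence every coordinate of both maps of Lemma 3.2.2 is almost surely computed from a finite window. ∎

## 4. Finitary factors of independent processes

In a finitary factor of an i.i.d. process, local configurations can be forced simultaneously by acting on disjoint parts of the source. We build checks which forbid some of these combinations.

### 4.1. The first check system

**Definition 4.1.1.** For $j\ge1$, a *$j$-form* is a triple $(P,C,\gamma)$, where $P$ is a positive integer, $C\subset[0,P-j)$ is a set of at least $2^{-j-2}P$ integers at mutual distances greater than $j$, and $\gamma:C\to\{0,1\}$.

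Enumerate the $j$-forms computably as $F_{j,0},F_{j,1},\dots$ For $F_{j,n}=(P,C,\gamma)$, let $K_{j,n}$ be the set of $s$ in which all the positions of some translate of $C+P\mathbb Z$ have type $j$. This is a null subshift with decidable language.

Let $a$ be an index, $k=k_a$, and $(P_j,C_j,\gamma_j)=F_{j,n_{a,j}}$ for $j\le k$. We write $P_1(a)$ when the index needs to be specified. Choose computably a common multiple $Z=Z_a$ of $P_1,\dots,P_k$ such that
$$Z_a>Z_{a-1},\qquad Z_a\ge2^{k+a+4}P_1 .$$
The *$j$-th region* is $[3(j-1)Z,\,3jZ)$, and its middle third is the *$j$-th zone*. The *candidates* of the region are its positions whose residue modulo $P_j$ lies in $C_j$. The *label* of a candidate is the value of $\gamma_j$ at this residue.

The *pattern* of index $a$ prescribes the following letters of $s$, and no others:

- the word $0^j1$ at each candidate of the $j$-th region, for each $j\le k$;
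- for each $d\in[P_1,2Z]$, a letter 1 and, $d$ steps to its right, a letter 0.

The letters of the second kind are placed in a fixed computable way, at distance at least $P_1$ from each other and from the regions.

Because of these letters, two occurrences of the pattern are never at a distance in $[P_1,2Z]$. So the occurrences come in *clusters* of diameter less than $P_1$, and distinct clusters are more than $2Z$ apart. In particular any $2Z$ consecutive positions contain the starting points of at most $P_1$ occurrences.

We treat the indices in increasing order, and the occurrences in each cluster from left to right. For each $j\le k$, an occurrence *picks* the leftmost candidate $i_j$ of its $j$-th zone which has not been picked before. Its check is
$$\Bigl(i_1,\dots,i_k;\ 1+\sum_j\mathrm{label}(i_j)\bmod 2\Bigr).\tag{1}$$
Distinct clusters of the same index do not compete, since their $j$-th zones are disjoint and picks of different levels have different types.

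**Lemma 4.1.2.** *The picks are always possible, and define a check system.*

*Proof.* Consider the $j$-th zone of an occurrence of index $a$. It contains at least $2^{-j-2}Z_a$ candidates, all of type $j$. They can only have been picked by occurrences of indices $a'\le a$ with $k_{a'}\ge j$ whose $j$-th zone meets ours, and each of these picks at most one of them.

For a given $a'$, such occurrences start in an interval of length at most $2Z_a$. Their number is at most
$$P_1(a')\,\lceil Z_a/Z_{a'}\rceil\le 2^{-j-a'-3}Z_a .$$
The sum over $a'$ is at most $2^{-j-3}Z_a$, so a candidate remains. This gives (C2).

Property (C1) follows by induction on $a$, since clusters have bounded size. For (C3) we have $\theta_a\le P_1/(2Z_a)$. For (C4), the interval of radius $a\le Z_a$ around $i_j$ lies in the $j$-th region. ∎

We write $\lambda_T$ for the process associated to $T$ by this system.

### 4.2. Finitary factors vs paths

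**Theorem 4.2.1.** *For every tree $T$ the following are equivalent:*

1. *$T$ has a path;*
2. *$\lambda_T$ is finitarily isomorphic to $B_8$;*
3. *$\lambda_T$ is a finitary factor of an i.i.d. process.*

*Hence $\mathrm{FF}(A)$ is complete analytic for every finite $A$ with $|A|\ge16$.*

*Proof.* Proposition 3.2.3 gives (1)⇒(2), and (2)⇒(3) is clear. Assume that $X=\Phi(W)$ has law $\lambda_T$, with $W$ i.i.d. and $\Phi$ finitary.

For some $r_0$ there are two events of positive probability, depending on $W_{[-r_0,r_0]}$, which almost surely force $s_0=0$ and $s_0=1$ respectively.

Fix $j\ge1$. Say that $i$ is *certified* if $W_{[i-r,i+r]}$ determines $X_{[i,i+j]}$ and the determined word shows that $i$ has type $j$. Choose $r\ge j$ so large that this has probability greater than $2^{-j-2}$. For a large enough $P>2r_0$, the expected number of certified positions in $[r,P-r)$ is at least $2^{-j-2}P$.

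The set of these positions and their data bits can take only finitely many values. So there are a $j$-form $(P_j,C_j,\gamma_j)$ with $P_j=P$, and an event $E_j$ of positive probability depending on $W_{[0,P_j)}$, such that almost surely on $E_j$,
$$\text{every } i\in C_j \text{ has type } j \text{ and } b_i=\gamma_j(i).$$
Let $f(j)$ be the number of this form in the enumeration.

Suppose that $(f(1),\dots,f(k))$ is blocked for some $k\ge2$, and let $a$ be its index. For each $j\le k$, impose a translate of $E_j$ on each period of the $j$-th region. Force each remaining letter of the pattern by an event of radius $r_0$. These finitely many events depend on disjoint sets of coordinates of $W$, so their intersection has positive probability.

Almost surely on this intersection, the pattern of index $a$ occurs at 0 and the data bit of each of its candidates equals its label. Whichever candidates are picked, the active check (1) is violated. This contradicts the definition of $\lambda_T$.

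So $f$ is a majorant by Lemma 2.3.2, and $T$ has a path. The last statement follows from Propositions 2.3.3 and 3.1.3, viewing $\Sigma$ as a subset of $A$. ∎

**Corollary 4.2.2.** *Let $|A|\ge16$. Every Borel subset of $\mathcal M(A)$ which contains $\mathrm{Iso}(A,B_8)$ also contains a process which is measurably isomorphic to $B_8$ and is not in $\mathrm{FF}(A)$.*

*Proof.* Its preimage under $T\mapsto\lambda_T$ is a Borel set containing all the trees with a path. It therefore contains a tree without a path. Apply Theorem 4.2.1 and Lemma 3.2.2. ∎

**Remark 4.2.3.** For random fields on $\mathbb Z^d$ with values in $\Sigma$, being a finitary factor of an i.i.d. field is not a Borel property either. Take independent lines of law $\lambda_T$. If $T$ has a path, code line by line. Conversely, a finitary coding of the field gives one of a single line, whose source letters are the transverse hyperplanes of the source field.

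## 5. Finitary isomorphism

We now build processes which are finitary factors of i.i.d. processes for *every* tree. The obstruction to isomorphism will be that some words are too probable.

### 5.1. The second check system

Let $u_N$ be a de Bruijn word of order $N$, chosen computably. It has length $2^N$, and each binary word of length $N$ occurs in it exactly once cyclically. We rotate it so that it begins with $0^N$, and hence ends with 1. In the periodic sequence $u_N^\infty$, each word of length $m\le N$ has frequency $2^{-m}$, and $0^{N+1}$ does not occur. Let $K_{j,n}$ be the orbit of $u_{n+j+1}^\infty$.

For an index $a$, put $k=k_a$ and $N_j=n_{a,j}+j+1$. We define words $w_a$ by induction, starting from an empty $w_0$. Choose computably a multiple $L=L_a$ of all the $2^{N_j}$ such that
$$L\ge\sum_j2^{N_j},\qquad L>|w_{a-1}|,\qquad kL\,2^{-L}\le2^{-k-a-4}.\tag{2}$$
In particular $L\ge\max(a,12)$. Put $\ell=\ell_a=kL$. Let $R_j$ be the power of $u_{N_j}$ of length $2^{j+4}\ell$, and
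$$w_a=1\,0^L\,1\,R_1R_2\cdots R_k .$$
We call $0^L$ the *run* of $w_a$. It occurs only once in $w_a$, which ends with 1. So two occurrences of $w_a$ share at most one letter.

In the middle half of each $R_j$ we *mark* $\ell$ positions of type $j$. We take the leftmost ones which are not marked positions of any occurrence in $R_j$ of a word $w_{a'}$ with $a'<a$.

There are enough of them. The middle half contains $4\ell$ positions of type $j$. The word $w_{a'}$ contains $0^{L_{a'}}$, so it occurs at most $2^{-L_{a'}}|R_j|$ times in $R_j$. By (2), the number of excluded positions of type $j$ is at most
$$|R_j|\sum_{a':\,k_{a'}\ge j}\ell_{a'}2^{-L_{a'}}\le2^{-j-4}|R_j|=\ell .$$

An occurrence of $w_a$ in $s$ is *switched on* if $\sigma$ vanishes on its run. It then carries $\ell$ checks. The $m$-th one consists of the $m$-th marked position of each $R_j$, with $\beta=0$.

**Lemma 5.1.1.** *This is a check system. Each $a$-check has diameter at least $a$.*

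*Proof.* Property (C1) is clear. Marked positions are at distance at least $|R_j|/4>L$ from the ends of $R_j$. This gives (C4) and, as $k\ge2$, the bound on the diameter.

If $a'<a$, an occurrence of $w_{a'}$ which covers a marked position of $R_j$ lies inside $R_j$, because $|w_{a'}|<L$. By construction it does not mark that position. Two occurrences of $w_a$ share no marked position either. This gives (C2).

Finally $\theta_a=\ell\,2^{-|w_a|-L}$, and (C3) follows from (2). ∎

We write $\mu_T$ for the process associated to $T$ by this system.

### 5.2. A hidden coding

**Proposition 5.2.1.** *For every tree $T$, the process $\mu_T$ is a finitary factor of an i.i.d. process.*

*Proof.* Take independent bits $\xi_{a,t}$, for $a\ge1$ and $t\in\mathbb Z$, with $\mathbb P(\xi_{a,t}=1)=2^{-L_a}$. For $k\ge2$ put
$$H^k_i=\{(a,i-t):\ k_a=k,\ \xi_{a,t}=1,\ t\le i<t+|w_a|\}.$$
For fixed $k$ the ratio $|w_a|/L_a$ is bounded, and the $L_a$ are distinct. So $H^k_i$ is almost surely finite, and $H^k$ is a stationary countable-state Markov chain. It is mixing, since the empty state can be reached from every state and can follow itself.

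Let $Y_t$ be the largest $|w_a|$ with $k_a=k$ and $\xi_{a,t}=1$, or 0 if there is none. The $Y_t$ are i.i.d., and $\mathbb E\,2^{\delta Y_0}<\infty$ for some $\delta>0$. The largest remaining length $D_i$ of an interval listed in $H^k_i$ satisfies $D_{i+1}=\max(D_i-1,Y_{i+1})$. Hence
$$\mathbb E\bigl[2^{\delta D_{i+1}}\mid D_i\bigr]\le2^{-\delta}\,2^{\delta D_i}+\mathbb E\,2^{\delta Y_0}.$$
This drift inequality gives exponential tails for the returns of $D$ to a finite set. From that set, 0 is reached in bounded time with positive probability. So the return time of $H^k$ to the empty state has an exponential tail.

By Theorem 2.1.2(3), each $H^k$ is a finitary factor of an i.i.d. process. Our source is the product of these processes, of fair sequences $s$ and $y$, and of further independent uniform variables. The bit $\xi_{a,t}$ can be read from $H^{k_a}_t$.

We first produce $\sigma$. On the run of an occurrence of $w_a$ at $t$, write $0^{L_a}$ if $\xi_{a,t}=1$, and a uniformly chosen nonzero word otherwise. Elsewhere write fair bits. Each run is a maximal block of zeros of $s$, whose length determines $a$. So the runs are disjoint and this step is finitary. The sequence $\sigma$ is fair and independent of $s$, and an occurrence of $w_a$ at $t$ is switched on exactly when $\xi_{a,t}=1$.

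Next put $b=y$, except at the *last* position of each active check, where $b$ takes the value which satisfies the check. A position $i$ of type $k$ can be last only in a check with $k_a=k$, and the occurrence carrying this check is listed in the finite set $H^k_i$. So this step is finitary too.

Finally write fresh fair bits on the slots and zeros elsewhere. The result has law $\mu_T$. ∎

### 5.3. Information vs paths

For a position $i\in[0,n)$ in a word of length $n$, put $r(i)=\min(i,n-1-i)$.

**Definition 5.3.1.** An *information bound* for a process $\mu$ on $\Sigma$ consists of a constant $c\ge0$ and functions $\varphi_r$ of $x_{[-r,r]}$ such that:

- $-c\le\varphi_0\le\varphi_1\le\cdots$ almost surely, and $\int\varphi_r\,d\mu\to3$;
- for every word $w$ of positive probability,
$$-\log\mu(w)\ \ge\ \sum_{i<|w|}\varphi_{r(i)}\bigl(w_{[i-r(i),\,i+r(i)]}\bigr)-c.\tag{3}$$

**Lemma 5.3.2.** *A finitary factor map from $\mu$ onto $B_8$ gives an information bound, with $\varphi_r=3$ if the output letter at 0 is almost surely constant given $x_{[-r,r]}$, and $\varphi_r=0$ otherwise.*

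*Proof.* If $w$ determines $m$ output letters, its cylinder is almost surely mapped into a set of measure $8^{-m}$. This is (3) with $c=0$. The other conditions follow from the definition of a finitary map. ∎

Put $\varepsilon_j=2^{-2j-6}$. The next proposition is the main estimate.

**Proposition 5.3.3.** *Suppose that $\mu_T$ has an information bound, and let $r_j\ge1$ satisfy $\int\varphi_{r_j}\,d\mu_T\ge3-\varepsilon_j$ for all $j\ge1$. Then $T$ has a majorant computable from the sequence $(r_j)$.*

*Proof.* Put $\Lambda_j=r_j+|w_{2r_j}|$. Let $f(j)$ be the least natural number for which $N_j=f(j)+j+1$ satisfies
$$N_j\ge2\Lambda_j+1\qquad\text{and}\qquad N_j\ge|w_{2j+6}|.$$
Suppose that $(f(1),\dots,f(k))$ is blocked, with $k\ge2$, and let $a$ be its index. We show that $k\le24+10c$. By Lemma 2.3.2 this proves that $f$ is a majorant.

Let $n=|w_a|$ and $I=[0,n)$. Let $Q$ be $\mu_T$ conditioned on a switched-on occurrence of $w_a$ at 0. This event has probability $2^{-n-L}$ and depends only on $X_I$, so
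$$J:=\mathbb E_Q\bigl[-\log\mu_T(X_I)\bigr]=n+L+H_Q(X_I),$$
where $H_Q$ is Shannon entropy. We estimate $J$ in two ways.

*Upper bound.* Under $Q$ the word $s_I$ is fixed, and $H_Q(\sigma_I)=n-L$.

Given $\sigma_I$, the spare bit at $i$ vanishes unless $0.\sigma_i\dots\sigma_{n-1}<\theta$. For $i$ in one of the $R_j$ this has probability at most $\theta+2^{-(n-i)}$. Therefore
$$H_Q(e_I\mid\sigma_I)\le\theta\sum_j|R_j|+L+3 .$$

The active checks carried by occurrences lying inside $I$ are known from $\sigma_I$. They are disjoint, so each removes one bit from the entropy of the data. Among them are the $\ell$ checks of index $a$.

Let $\theta'_j$ be the sum of the $\theta_{a'}$ over the active $a'\le2j+6$. By (C3), $\theta'_j\ge\theta-\varepsilon_j$. The corresponding words $w_{a'}$ have length at most $N_j$, so they have their exact frequencies in $u_{N_j}^\infty$. Their occurrences starting in $R_j$ before its last period carry $\theta'_j(|R_j|-2^{N_j})$ checks on average. Using (2),
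$$H_Q(b_I\mid\sigma_I)\le n-\ell-\sum_j(\theta-\varepsilon_j)|R_j|+L .$$
Adding these estimates, with $n=L+2+\sum_j|R_j|$ and $L\ge12$, we get
$$J\le\sum_j(3+\varepsilon_j)|R_j|-\ell+6L.\tag{4}$$

*Lower bound.* Call a position of $R_j$ *inner* if it is in neither its first nor its last period. An inner position $i$ of $R_j$ has $r(i)\ge r_j$.

Given the whole skeleton, the law of $X_{[i-r_j,i+r_j]}$ is determined by the skeleton and the slots in this interval, and by the active checks entirely contained in it. Indeed, any proper subset of the positions of a check carries independent fair bits. By Lemma 5.1.1, the checks contained in the interval have index at most $2r_j$. So this conditional law depends only on
$$s_{[i-\Lambda_j,\,i+\Lambda_j]}\qquad\text{and}\qquad\sigma_{[i-\Lambda_j,\,\infty)}.$$
Under $Q$ the second is fair. As $i$ runs through an inner period, the first runs equally often through all the words of length $2\Lambda_j+1$. Hence the average of $\mathbb E_Q\,\varphi_{r_j}(X_{[i-r_j,i+r_j]})$ over the inner positions of $R_j$ is exactly $\int\varphi_{r_j}\,d\mu_T$.

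The $R_j$ contain at most $2L$ positions which are not inner, and $I$ contains at most $4L$. Averaging (3) under $Q$ gives
$$J\ge\sum_j(3-\varepsilon_j)|R_j|-(6+5c)L.\tag{5}$$

Now $2\varepsilon_j|R_j|=2^{-j-1}\ell$, so (4) and (5) give $\ell\le\ell/2+(12+5c)L$. Since $\ell=kL$, we obtain $k\le24+10c$. ∎

Together with Proposition 3.2.3 and Lemma 5.3.2, this proves:

**Theorem 5.3.4.** *For every tree $T$ the following are equivalent: $T$ has a path; $\mu_T$ is finitarily isomorphic to $B_8$; $\mu_T$ factors finitarily onto $B_8$.*

Gabor's example has no finitary i.i.d. factor of entropy close to its own. The obstruction found here is finer.

**Proposition 5.3.5.** *If $T$ has nodes of every length, then $\mu_T$ factors finitarily onto every Bernoulli scheme of entropy less than 3, even if $T$ has no path.*

*Proof.* Fix $m\ge2$ and a node $\tau$ of length $m$. Erase the data at all positions of type $m$. The remaining data are constrained only by the active checks with $k_a<m$.

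Each of these has a level $j$ with $n_{a,j}<\tau_j$, where we place its pivot. Keep only the slots with $0.\sigma_i\sigma_{i+1}\dots$ less than the density of these pivots, move their spare bits to the matched pivots, and discard $e$. As in Proposition 3.2.3, this map is finitary.

Its image is $B_8$ with the third bit erased at the positions of type $m$. This is a finitely dependent process of entropy $3-2^{-m-1}$. Theorem 2.1.2(1),(2) concludes, as $m$ is arbitrary. ∎

### 5.4. Arbitrary alphabets and entropies

**Theorem 5.4.1.** *Let $A$ be a finite alphabet and $B$ a Bernoulli scheme with $0<h(B)<\log|A|$. There is a continuous map $T\mapsto\nu_T\in\mathcal M(A)$ such that:*

1. *every $\nu_T$ belongs to $\mathrm{FF}(A)$ and is measurably isomorphic to $B$;*
2. *if $T$ has a path, then $\nu_T\in\mathrm{Iso}(A,B)$;*
3. *if $T$ has no path, then $\nu_T\notin\mathrm{Onto}(A,B)$.*

*Hence $\mathrm{Iso}(A,B)$, $\mathrm{Onto}(A,B)$ and their intersections with $\mathrm{FF}(A)$ are complete analytic.*

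*Proof.* We may assume that $0,1\in A$. For $\kappa\ge2$ and $M\ge1$, let $\mathcal V$ be the set of words over $A$ of length $M$ or $M+1$ which end with 1 and do not contain $0^\kappa$. To a letter $x=(s,\sigma,b,e)\in\Sigma$ and a *filler* $v\in\mathcal V$ associate the *block*
$$0^\kappa\,1\,s\,1\,\sigma\,1\,b\,1\,e\,1\,v .$$
In a concatenation of blocks, $0^\kappa$ occurs exactly at their beginnings. So the blocks can be recovered locally.

Let $q$ be a strictly positive probability vector on $\mathcal V$, and $\bar m$ the mean length of a block. We have $|\mathcal V|\ge|A|^{M-\lceil M/\kappa\rceil}$. So if $\kappa$ and then $M$ are large, the ratio $(3+H(q))/\bar m$ exceeds $h(B)$ for uniform $q$, and is less than $h(B)$ for $q$ close to a point mass. By continuity we can fix $q$ with
$$3+H(q)=\bar m\,h(B).\tag{6}$$

Let $\nu_T$ be the stationary concatenation of the blocks $(X_i,V_i)$, where $X$ has law $\mu_T$ and $V$ is an independent i.i.d. sequence of law $q$. Thus a block starts at 0 with probability $1/\bar m$, and given this the sequence of blocks has law $\mu_T\times q^{\mathbb Z}$. The map $T\mapsto\nu_T$ is continuous.

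Define $\nu_*$ in the same way from $B_8$, with $e=0$. It is conjugate to the finite Markov chain which records the current block and the position in it. This chain is mixing, as two consecutive block lengths occur. Its entropy is $h(B)$ by (6). By Theorem 2.1.2(1), $\nu_*$ is finitarily isomorphic to $B$.

Applying the isomorphisms of Lemma 3.2.2 and Proposition 3.2.3 along the sequence of blocks gives the measurable isomorphism in (1), and proves (2). To see that $\nu_T\in\mathrm{FF}(A)$, produce $\nu_*$ finitarily, keep its block boundaries and fillers, and apply the coding of Proposition 5.2.1 to independent source letters placed at the beginnings of the blocks.

For (3), suppose that $\Psi$ is a finitary factor map from $\nu_T$ onto $B=p^{\mathbb Z}$. Condition on a block starting at 0. Let $G_r$ be the sum of $-\log p(\Psi_t)$ over those positions $t$ of block 0 for which $\Psi_t$ is almost surely constant given the blocks $-r,\dots,r$. The $G_r$ are nonnegative and increase almost surely to the sum over the whole block, whose mean is $\bar m\,h(B)$.

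The event that $n$ prescribed blocks $(w,v)$ start at 0 has probability $\mu_T(w)\,q^{\otimes n}(v)/\bar m$. This is at most the $B$-probability of the output letters which it determines. Hence
$$-\log\mu_T(w)-\log q^{\otimes n}(v)+\log\bar m\ \ge\ \sum_{i<n}G_{r(i)}\bigl((w,v)_{[i-r(i),\,i+r(i)]}\bigr).$$
Average over the fillers, and put $\varphi_r=\mathbb E_V\,G_r-H(q)$. By (6), this is an information bound for $\mu_T$, with $c=H(q)+\log\bar m$. By Proposition 5.3.3, $T$ has a path.

The last statement follows from (1)–(3) and Proposition 2.3.3. ∎

## 6. Effective symbolic models and random points

In this section $T$ is a computable tree. Then $(\Sigma^{\mathbb Z},\mu_T)$ is a computable probability space, and the shift is an ergodic endomorphism of it, of entropy 3.

### 6.1. Symbolic models vs oracles

**Theorem 6.1.1.** *For a computable tree $T$ and any oracle $O$, the following are equivalent:*

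1. *$O$ computes a majorant for $T$;*
2. *there is a shift-commuting isomorphism between $\mu_T$ and $B_8$ which is an $O$-computable morphism in both directions;*
3. *$\mu_T$ has an $O$-computable partition whose symbolic model is $B_8$.*

*Proof.* Proposition 3.2.3 gives (1)⇒(2). For (2)⇒(3), take as atoms the sets of inputs on which the algorithm for the output letter at 0 halts with a given value.

Assume (3). Given $j$, enumerate cylinders contained in the atoms until their union has measure greater than $1-\varepsilon_j/3$. Let $r_j\ge1$ bound their radii. The sequence $(r_j)$ is computable from $O$, and satisfies the hypothesis of Proposition 5.3.3 for the bound of Lemma 5.3.2. This gives (1). ∎

We use two classical facts (see [Sac90]). There is a computable tree which has a path but no hyperarithmetic path (Kleene). Every hyperarithmetic set is computable from the unique path of some computable tree.

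**Corollary 6.1.2.**

1. *There is a computable process, finitarily isomorphic to $B_8$, for which no partition computable from a hyperarithmetic oracle has symbolic model $B_8$. In particular no finitary isomorphism with $B_8$ is hyperarithmetic.*
2. *For every hyperarithmetic set $S$ there is a computable process, finitarily isomorphic to $B_8$, such that every oracle which computes a partition with symbolic model $B_8$ computes $S$.*

*Proof.* If $g$ is a majorant for a computable tree, the nodes below $g$ form an infinite $g$-computable tree bounded by $g$. It has a path computable from the jump of $g$. If it has only one path, that path is computable from $g$. Apply Theorem 6.1.1 to the trees given by the two facts above. ∎

### 6.2. Random points

None of these difficulties is seen by orbit complexity, which equals 3 at every $\mu_T$-random point by [GHR10]. In fact they disappear if the maps are only required to be *computable in measure*, which means that each coordinate can be effectively approximated in probability by functions of finitely many letters.

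By [HR09a, HR09b], a measure-preserving map which is computable in measure has a layerwise computable version. Such a version is defined at every random point and sends random points to random points. Two layerwise computable maps which agree almost everywhere agree at every random point.

**Proposition 6.2.1.** *For every computable tree $T$, there is a shift-commuting bijection between the $B_8$-random points and the $\mu_T$-random points which preserves the measure and is layerwise computable in both directions.*

*Proof.* Use Lemma 3.2.2 with $j(a)=1$. By (C1) and (C3), whether 0 is a pivot, and of which check, is computable in measure. The same holds for slots, since $\theta$ is computable.

So the probability that a bracket at 0 is not matched within distance $n$ is computable, uniformly in $n$. It decreases to 0 by Lemma 3.2.1, hence does so at a computable rate. Both maps of Lemma 3.2.2 are therefore computable in measure. Their layerwise computable versions are mutually inverse and commute with the shift almost everywhere, hence at all random points. ∎
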